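# A regularity lemma for partially observed systems: existence and size of approximate information states

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate information state (AIS) is a compression of the history that approximately predicts the reward and its own next value. Any accurate AIS yields a nearly optimal policy, but this does not say whether a small one exists. We prove that every system with finitely many actions has a finite, time-homogeneous AIS whose reward error and time-averaged total variation error are at most $\delta$. A single latent Markov decision process serves all systems at once. We also determine the number of states required: it is a tower of twos of height $1/\delta+O(\log(1/\delta))$.

We then show how the answer depends on the loss. For an $f$-divergence, a system-independent bound exists if and only if $\liminf_{x\to\infty}f(x)/(x\log^*x)=0$, so there is none for the KL divergence. For the Wasserstein distance the optimal size is exponential in the inverse accuracy, and for mean matching it is polynomial. Finally, we show that the total variation theorem fails for recursively updated states and for state aggregation.

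## 1. Introduction

An agent in a partially observed environment must summarize a history that grows with time. Subramanian, Sinha, Seraj, and Mahajan (2022) gave a criterion for a good summary. They call it an approximate information state (AIS) if it approximately predicts the current reward and its own next value. They proved that planning with an AIS loses little reward, and they used the two prediction errors as training losses. The same criterion underlies self-predictive representation learning (Gelada et al., 2019; Ni et al., 2024) and recent work on certainty equivalence and simulation-to-reality transfer (Bozkurt et al., 2026; Deng et al., 2026).

This theory applies to an arbitrary input-output system, but it starts from a given AIS. Subramanian et al. leave open when a nontrivial time-homogeneous information state exists (their Secs. 2.4 and 4.3) and how the probability metric should be chosen (their Sec. 7.3). The entire history is always an information state, so the substance of the first question is size.

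Most known constructions have a size that depends on the system, through a covering number of its states (Ferns et al., 2004), the information shared by its past and future (Sharan et al., 2018), or the stability of its filter (Kara and Yüksel, 2022; Golowich et al., 2022). Two do not. Hutter (2016) groups histories by their action values, which preserves the optimal policy but need not give a self-predictive state. Desharnais et al. (2003) approximate a process by unfolding it to a finite depth, which is accurate for a bounded number of steps.

We show that a self-predictive state of bounded size exists for every system and for all time, and we determine its cost. Our results are as follows.

1. In Sec. 3, we prove the existence theorem in total variation and a lower bound that matches the leading constant in the height of the tower. The lower bound allows randomized encoders and errors that are small only on average.

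2. In Sec. 4, we characterize the $f$-divergences for which such a theorem holds. We also find the optimal size for the Wasserstein distance and for mean matching.

3. In Sec. 5, we show that the theorem becomes false if the error must be small at every step, if the state must be updated recursively, or if it must be an aggregation of the states of a fully observed system.

In the table below, $n_A$ is the number of actions, $\delta$ is the one-step error, and $\alpha$ is the certified error in value at a fixed discount factor. The three notions of error are defined in Sec. 2.2.

| Loss | Notion of error | States needed in the worst case |
|---|---|---|
| Mean matching | uniform | $\Theta(1/\alpha)^{2n_A}$ |
| Wasserstein | uniform | $\exp\Theta(n_A/\alpha)$ |
| Total variation, fixed alphabets with $n_A\ge2$ | amortized or average-case | $\exp\exp\Theta(1/\delta)$ |
| Total variation | amortized or average-case | tower of height $(1+o(1))/\delta$ |
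| Total variation | uniform | no finite number |
| KL divergence | any of the three | no finite number |

These results concern existence and size. The encoders are defined from the true conditional laws, and we make no claim that they can be learned efficiently.

## 2. Preliminaries: Finite approximate information states

### 2.1 General model

At time $t\ge1$, the agent knows the history $H_t=(Y_0,A_1,Y_1,\dots,A_{t-1},Y_{t-1})$ and chooses $A_t$ from a set of $n_A$ actions. The system returns a reward $R_t\in[0,1]$ and an observation $Y_t$ according to an arbitrary kernel given $(H_t,A_t)$. Observations may lie in any standard Borel space. All our lower bounds use finite observation sets.

We write $r(h,a)=\mathbb E[R_t\mid H_t=h,A_t=a]$. For a discount factor $\gamma\in(0,1)$, the optimal value and action-value functions on histories are $V$ and $Q$. Total variation is normalized as $d_{\rm TV}(\mu,\nu)=\sum_z(\mu(z)-\nu(z))_+$, which is half the quantity used by Subramanian et al.

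Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$. Then $\log^*x$ is the least $j$ with $\operatorname{tow}(j)\ge x$.

### 2.2 Three notions of error

A *latent model* is a time-homogeneous Markov decision process (MDP) $(\mathsf Z,\hat P,\hat r)$ with the same actions as the system. Unless stated otherwise, $\mathsf Z$ is finite. An *encoder* is a sequence of maps $\sigma_t$ from histories to $\mathsf Z$, and $Z_t=\sigma_t(H_t)$.

Given a history $h$ and an action $a$ at time $t$, let $\mu_t$ be the conditional law of $Z_{t+1}$ and let $\nu_t=\hat P(\cdot\mid\sigma_t(h),a)$. For a loss $D$, the two errors are
$$
\varepsilon_t(h,a)=|r(h,a)-\hat r(\sigma_t(h),a)|,\qquad \delta_t(h,a)=D(\mu_t,\nu_t).
$$

**Definition 1.** A latent model and an encoder form an $(\varepsilon,\delta)$-AIS that is

- **uniform** if $\varepsilon_t(h,a)\le\varepsilon$ and $\delta_t(h,a)\le\delta$ for all $t,h,a$;
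- **amortized** if $\varepsilon_t(h,a)\le\varepsilon$ for all $t,h,a$, and $\sum_{t\le T}\sup_{h,a}\delta_t(h,a)\le\delta T$ for all $T$;
- **average-case** if, under uniformly random actions,
$$
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E[\varepsilon_t]\le\varepsilon,\qquad
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E[\delta_t]\le\delta.
$$

In the average-case notion the encoder may be randomized. This means that independent random numbers are appended to the observations, and that $H_t$ and $\mu_t$ refer to the enlarged history.

Each notion implies the next. The first is the time-homogeneous AIS of Subramanian et al., and the last corresponds to a training loss.

### 2.3 Approximate dynamic programming

Let $\hat V$ and $\hat Q$ be the optimal discounted value functions of the latent model. The following is the AIS bound of Subramanian et al., in the form we need.

**Proposition 1.** *Suppose that $\varepsilon_t+\gamma\,|\int\hat V\,d\mu_t-\int\hat V\,d\nu_t|\le c_t$ for all histories and actions at time $t$. Put $\alpha_t=\sum_{s\ge t}\gamma^{s-t}c_s$. Then $|V(H_t)-\hat V(Z_t)|\le\alpha_t$, and the policy that is greedy for $\hat Q$ loses at most $2\alpha_t$ from time $t$.*

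*Proof.* For any policy $\pi$, telescoping gives
$$
V^\pi(H_t)-\hat V(Z_t)=\mathbb E^\pi\Big[\sum_{s\ge t}\gamma^{s-t}\big(R_s+\gamma\hat V(Z_{s+1})-\hat V(Z_s)\big)\,\Big|\,H_t\Big].
$$
Given $(H_s,A_s)$, the mean of the term in parentheses is within $c_s$ of $\hat Q(Z_s,A_s)-\hat V(Z_s)$. This difference is at most zero, and it is zero for the greedy policy. ∎

For an amortized AIS in total variation, summation by parts gives $\sum_t\gamma^{t-1}\sup_{h,a}\delta_t\le\delta/(1-\gamma)$. Hence
$$
\alpha_1\le\frac{\varepsilon+\gamma\,\delta\operatorname{span}(\hat V)}{1-\gamma}.
$$
From the initial time, an amortized AIS therefore has the same guarantee as a uniform one, for every discount factor.

We also use the following standard comparison.

**Lemma 1.** *Let the actions be uniformly random, and let $E$ be an event determined by $H_t$ and $(Z_s,A_s)_{t\le s<t+w}$. Let $\hat p$ be its probability, given $H_t$, when the states after $Z_t$ are generated by the latent model. Then*
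$$
\mathbb P(E\mid H_t)\le\hat p+\sum_{s=t}^{t+w-2}\mathbb E[d_{\rm TV}(\mu_s,\nu_s)\mid H_t].
$$

*Proof.* Let $\psi_s\in[0,1]$ be the probability of $E$ when the latent model takes over from $Z_s$, given $H_t$ and the latent states and actions so far. Then $\psi_t=\hat p$, and the conditional mean of $\psi_{t+w-1}$ is $\mathbb P(E\mid H_t)$. Moreover, $\mathbb E[\psi_{s+1}-\psi_s\mid H_t]\le\mathbb E[d_{\rm TV}(\mu_s,\nu_s)\mid H_t]$. Sum over $s$. ∎

## 3. Existence and size of an AIS in total variation

### 3.1 The regularity lemma

**Theorem 1.** *Let $0<\delta\le1/8$ and let the loss be total variation.*

1. ***Existence:*** *There is a latent model with*
$$
\log^*|\mathsf Z|\le\frac1\delta+O\big(\log^*(n_A/\delta)\big)
$$
*such that every system with $n_A$ actions has an encoder that makes it an amortized $(\delta,\delta)$-AIS.*

2. ***Optimality:*** *There is a finite, fully observed system for which every average-case $(\delta,\delta)$-AIS satisfies*
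$$
\log^*|\mathsf Z|\ge\frac1\delta-56\log_2\frac1\delta-61.
$$

The system in part 2 has one action. The bound extends to any $n_A$ by adding actions that have no effect. Indeed, one may regard the random actions as part of the encoder's randomness and average $\hat P$ and $\hat r$ over them. By convexity, neither error increases.

### 3.2 A universal latent model

The encoder records an approximate description of the next $L$ steps, uses it up one step at a time, and then takes a new one. Only the step at which it takes a new description is badly predicted.

Fix integers $K\ge3$ and $L\ge1$. Rewards are rounded down to the grid $\mathsf G=\{0,1/K,\dots,1\}$. A distribution $\mu$ with $s$ support points is rounded to the distribution $[\mu]$ proportional to the integers $\lceil Ks\,\mu(z)\rceil$. These integers sum to at most $(K+1)s$, so
$$
\mu\le(1+1/K)[\mu],\qquad d_{\rm TV}(\mu,[\mu])\le1/K. \tag{1}
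$$

Let $\mathsf D(\mathsf X)$ be the finite set of rounded distributions on a finite set $\mathsf X$. Define
$$
\mathsf Z^1=\mathsf G^{n_A},\qquad \mathsf Z^{j+1}=\big(\mathsf G\times\mathsf D(\mathsf Z^j)\big)^{n_A},
$$
and let $\mathsf Z$ be the disjoint union of $\mathsf Z^1,\dots,\mathsf Z^L$. A state in $\mathsf Z^{j+1}$ lists a reward and a next-state distribution for each action, and these define $\hat r$ and $\hat P$. A state in $\mathsf Z^1$ lists only rewards, and its successor is uniform on $\mathsf Z^L$. This model does not depend on the system.

Given a system, define the *types* $\theta^j(h)\in\mathsf Z^j$ of a history recursively. For each action $a$, the type $\theta^1(h)$ lists the rounded value of $r(h,a)$. The type $\theta^{j+1}(h)$ also lists the rounded law of $\theta^j(H_{t+1})$ given $(h,a)$. The encoder is
$$
\sigma_t=\theta^{j(t)},\qquad j(t)=L-\big((t-1)\bmod L\big).
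$$

**Lemma 2.** *For every system, $\varepsilon_t\le1/K$ for all $t$, and $\nu_t=[\mu_t]$ whenever $L$ does not divide $t$. Moreover,*
$$
\log^*|\mathsf Z|\le L-1+\log^*\big(4(K+1)^{3n_A}\big).
$$

*Proof.* The first two claims hold by construction. Put $n_j=|\mathsf Z^j|$. Then $n_1=(K+1)^{n_A}\ge4$ and $n_{j+1}\ge2n_j$. Since $K+1\le n_j$ and $n_A\le\log_2n_j$,
$$
\log_2n_{j+1}\le n_A\log_2\big((K+1)(Kn_j+1)^{n_j}\big)\le4n_j(\log_2n_j)^2\le n_j^3.
$$
Thus $w_j=4n_j^3$ satisfies $w_{j+1}\le2^{w_j}$. Finally, $|\mathsf Z|\le2n_L\le w_L$. ∎

*Proof of Theorem 1, part 1.* Take $L=\lceil1/\delta\rceil+1$ and $K=\lceil2/\delta^2\rceil$. By (1) and Lemma 2,
$$
\frac1T\sum_{t\le T}\sup_{h,a}\delta_t\le\frac1K+\frac1L\le\frac{\delta^2}2+\frac\delta{1+\delta}\le\delta.
$$
The bounds on the reward error and the size follow from Lemma 2. ∎

### 3.3 A system that needs a tower

In the hard system, a state is a polynomial. The next state is a random point of its graph, read as a polynomial over a much smaller field.

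Fix a power of two $u_0\ge8$. Put $u_{j+1}=u_j^{u_j}$ and $m=14\log_2u_0$, and note that $u_j\ge\operatorname{tow}(j)$. Let $\mathbb F_j$ be the field with $u_j^7$ elements, and let $\mathsf X_j=\mathbb F_j\times\mathbb F_j$. We identify $\mathsf X_0$ with $\{0,1\}^m$.

The number of polynomials over $\mathbb F_j$ of degree less than $2u_j$ is $u_j^{14u_j}=|\mathsf X_{j+1}|$. We identify them with the elements of $\mathsf X_{j+1}$. The *children* of $x\in\mathsf X_{j+1}$ are the $u_j^7$ points of its graph, which lie in $\mathsf X_j$. Distinct elements have fewer than $2u_j$ children in common.

A *job of depth $k$ due at time $\tau$* is a random sequence $X^k,\dots,X^0$. Here $X^k$ is uniform on $\mathsf X_k$, and $X^j$ is a uniformly random child of $X^{j+1}$. The variable $X^j$ first appears in the history at time $\tau-j$. The rewards $R_\tau,\dots,R_{\tau+m-1}$ are the bits of $X^0$.

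The system $\mathcal S(u_0,k)$ runs independent jobs due at the times $k+1+im$, $i\ge0$. Earlier rewards are zero. Each observation shows the ages and current values of the unfinished jobs, so the system is a finite, fully observed Markov chain.

We first show that a latent state can be associated with only a short list of elements of each $\mathsf X_j$. Fix any latent model, and say that $z$ *predicts the bit* $\mathbf 1\{\hat r(z)>1/2\}$. Define lists $\mathcal L_j(z)\subseteq\mathsf X_j$ as follows.

- $\mathcal L_0(z)$ consists of the strings that the latent chain started at $z$ predicts, over its first $m$ states, with probability at least $1/u_0$.
- A point $y\in\mathsf X_j$ is *heavy for $z$* if $\hat P(\{z':y\in\mathcal L_j(z')\}\mid z)\ge u_j^{-9}$. Otherwise it is *light*.
- $\mathcal L_{j+1}(z)$ consists of the elements with at least $u_j^6$ children that are heavy for $z$.

**Lemma 3.** *For all $j$ and $z$, $|\mathcal L_j(z)|\le u_j$.*

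*Proof.* We use induction on $j$. The case $j=0$ is immediate. Assume the claim for $j$ and write $u=u_j$. The probabilities in the definition of a heavy point sum over $y$ to at most $u$. Hence at most $u^{10}$ points are heavy for $z$.

Let $\ell=|\mathcal L_{j+1}(z)|$. Select exactly $u^6$ heavy children of each member of this list, and let $d(y)$ count how often $y$ is selected. Then
$$
(\ell u^6)^2=\Big(\sum_yd(y)\Big)^2\overset{(a)}\le u^{10}\sum_yd(y)^2\overset{(b)}\le u^{10}\big(\ell u^6+2u\ell^2\big),
$$
where $(a)$ is the Cauchy–Schwarz inequality and $(b)$ uses the bound on common children. Since $2u^{11}\le u^{12}/2$, we get $\ell\le2u^4\le u^u$. ∎

For $u\ge1$, define
$$
e_t(u)=\sum_z\big(\mu_t(z)-u\,\nu_t(z)\big)_+.
$$
This quantity is nonincreasing in $u$, and $e_t(1)$ is the total variation error. For every set $B$ of latent states,
$$
\mu_t(B)\le u\,\nu_t(B)+e_t(u). \tag{2}
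$$

The next lemma says that each job costs nearly one unit of error. An error made $j+1$ steps before the job is due counts only if the model underestimates a probability by the factor $u_j$.

**Lemma 4.** *Consider $\mathcal S(u_0,k)$, a latent model with $|\mathsf Z|\le u_k$, and any randomized encoder. For a job due at time $\tau$,*
$$
1-\frac5{u_0}\le\sum_{j=0}^{k-1}\mathbb E[e_{\tau-j-1}(u_j)]+\sum_{t=\tau}^{\tau+m-1}\mathbb E[e_t(1)+2\varepsilon_t]. \tag{3}
$$

*Proof.* Let $I_j$ be the event $X^j\in\mathcal L_j(Z_{\tau-j})$. We show that $I_k$ is unlikely, that $I_0$ is likely unless errors occur, and that entering the list requires an error.

*The start of the job.* By Lemma 3, the union of all lists $\mathcal L_k(z)$ has at most $u_k^2$ elements. Since $X^k$ is uniform,
$$
\mathbb P(I_k)\le u_k^{-12}\le1/u_0. \tag{4}
$$

*One step of the job.* Put $t=\tau-j-1$ and $u=u_j$. Condition on a history $H_t$ for which $I_{j+1}$ fails. The variable $X^j$ is uniform on the $u^7$ children of $X^{j+1}$, so it is heavy for $Z_t$ with probability less than $1/u$.

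Let $B$ be the set of states $z'$ such that $\mathcal L_j(z')$ contains a light child of $X^{j+1}$. A union bound gives $\nu_t(B)\le u^7u^{-9}$. By (2), $\mu_t(B)\le1/u+e_t(u)$. If $I_j$ occurs, then either $X^j$ is heavy or $Z_{t+1}\in B$. Therefore
$$
\mathbb P(I_j)\le\mathbb P(I_{j+1})+\frac2{u_j}+\mathbb E[e_{\tau-j-1}(u_j)]. \tag{5}
$$

*The rewards.* Let $M$ be the event that $Z_\tau,\dots,Z_{\tau+m-1}$ predict the string $X^0$. A wrong bit at time $t$ forces $\varepsilon_t\ge1/2$, so $\mathbb P(M^c)\le2\sum_{t=\tau}^{\tau+m-1}\mathbb E[\varepsilon_t]$. If $I_0$ fails, the latent model gives $M$ probability less than $1/u_0$. Applying Lemma 1 to $M\cap I_0^c$ yields
$$
\mathbb P(I_0^c)\le\frac1{u_0}+\sum_{t=\tau}^{\tau+m-1}\mathbb E[e_t(1)+2\varepsilon_t]. \tag{6}
$$

Combining (4)–(6) with $\sum_j2/u_j\le3/u_0$ proves (3). ∎

*Proof of Theorem 1, part 2.* Take $u_0=2^{\lceil\log_2(1/\delta)\rceil}$. Suppose $\mathcal S(u_0,k)$ has an average-case $(\delta,\delta)$-AIS with at most $u_k$ states.

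Sum (3) over the first $J$ jobs and use $e_t(u_j)\le e_t(1)$. Only times $t\le k+Jm$ occur. Each occurs at most $\lceil k/m\rceil$ times in the first sum and at most once in the second. Dividing by $J$ and letting $J\to\infty$ gives
$$
1-5\delta\le m\lceil k/m\rceil\delta+3m\delta\le(k+4m)\delta.
$$
Thus $k\ge1/\delta-5-4m$.

If the right side is not positive, the theorem is trivial. Otherwise, let $k$ be the largest integer strictly below it. Every average-case $(\delta,\delta)$-AIS of $\mathcal S(u_0,k)$ then has more than $u_k\ge\operatorname{tow}(k)$ states. Hence $\log^*|\mathsf Z|\ge k+1\ge1/\delta-5-4m$. The result follows from $m\le14\log_2(1/\delta)+14$. ∎

### 3.4 Bounded observation alphabets

The system above has a very large observation set. With a bounded one, the tower becomes a double exponential. The number of *bits* in the state is then still exponential in $1/\delta$.

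**Theorem 2.** *Let $n_A\ge2$, let $\delta$ be sufficiently small, and let the loss be total variation.*

1. *For systems with at most $n_Y$ observations, part 1 of Theorem 1 holds with $\ln|\mathsf Z|\le(n_An_Y)^{1/\delta+O(\log(1/\delta))}$.*
2. *There is a deterministic system with a single observation for which every average-case $(\delta,\delta)$-AIS has $\ln|\mathsf Z|\ge n_A^{1/\delta-O(\log(1/\delta))}$.*

*Proof.* For part 1, repeat the construction of Sec. 3.2 using only distributions with at most $n_Y$ support points. There are at most $(n_j(Kn_Y+1))^{n_Y}$ such rounded distributions on $\mathsf Z^j$. With $b=n_An_Y$ and $c=2\ln(Kn_Y+1)$, we get $\ln n_1\le bc$ and $\ln n_{j+1}\le b(\ln n_j+c)$. Hence $\ln n_L\le cLb^L$, which gives the claim.

For part 2, let $m=\lceil\log_2(1/\delta)\rceil$. A *table* $x$ assigns a string $x(w)\in\{0,1\}^m$ to each word $w$ of $k$ actions. Every $m$ steps, the system starts a job with the next table in a fixed cyclic list of all tables. The job reads the next $k$ actions $w$ and then pays the bits of $x(w)$ as its $m$ rewards.

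Fix a latent model. Start it at $z$, and feed it $w$ followed by random actions. Let $p(y\mid z,w)$ be the probability that it predicts the string $y$ during the payment steps. For a uniformly random table, the variables $p(x(w)\mid z,w)$ are independent over $w$, lie in $[0,1]$, and have mean $2^{-m}\le\delta$. By Hoeffding's inequality, their average exceeds $2\delta$ for at most a fraction $\exp(-2\delta^2n_A^k)$ of the tables.

Suppose $|\mathsf Z|\le\delta\exp(2\delta^2n_A^k)$. Then for all but a fraction $\delta$ of the tables, this average is at most $2\delta$ for every $z$. Apply Lemma 1 from the start of each job to the event that all its bits are predicted correctly. Averaging over jobs as before gives $1-3\delta\le(k+4m)\delta$. This is false for the largest integer $k$ strictly below $1/\delta-3-4m$. For that $k$, therefore, $\ln|\mathsf Z|>2\delta^2n_A^k-\ln(1/\delta)$. ∎

### 3.5 Discussion and related work

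The types in Sec. 3.2 are quantized versions of the iterated conditional laws of Hoover and Keisler (1984), and are close to the approximants of Desharnais et al. (2003). Accepting an error once every $L$ steps is the idea of the Rokhlin (1948) lemma. The upper bound combines these two ideas. The lower bound shows that no encoder improves the leading term of the resulting height.

Theorem 1 is an analogue of the regularity lemma of Szemerédi (1978), for which Gowers (1997) and Fox and Lovász (2017) proved tower-type lower bounds. The closest lower bound we know is that of Garbe and Hladký (2024), for partitions of a dense graph with nearly constant degrees between parts. It concerns a fixed partition of the vertices, whereas our encoders may use time, history, and randomness. Lemma 3 iterates the Johnson-type counting argument familiar from list decoding of Reed–Solomon codes (see Guruswami and Sudan, 1999).

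## 4. The choice of the loss

### 4.1 $f$-divergences

In practice, total variation is often replaced by the KL divergence, which bounds it through Pinsker's inequality. We now determine which replacements preserve Theorem 1.

Let $f:[0,\infty)\to[0,\infty)$ be convex and vanish only at $1$. Put $D_f(\mu,\nu)=\sum_z\nu(z)f(\mu(z)/\nu(z))$. As usual, a term with $\nu(z)=0<\mu(z)$ equals $\mu(z)\lim_{x\to\infty}f(x)/x$.

**Theorem 3.** *Let the loss be $D_f$, and put $\lambda_f=\liminf_{x\to\infty}\dfrac{f(x)}{x\log^*x}$.*

1. *If $\lambda_f=0$, then for all $\delta>0$ and $n_A$ there is one finite latent model that gives every system with $n_A$ actions an amortized $(\delta,\delta)$-AIS.*
2. *If $\lambda_f>0$, then there is $\delta_0>0$ such that, for every $N$, some finite system has no average-case $(\delta_0,\delta_0)$-AIS with at most $N$ states.*

Squared Hellinger distance and Jensen–Shannon divergence fall under part 1. The KL and $\chi^2$ divergences fall under part 2.

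*Proof.* For part 1, use the construction of Sec. 3.2. By convexity, $f(x)\le f(0)(1-x)$ on $[0,1]$, and $g(x)=f(x)/x$ is nondecreasing on $[1,\infty)$. If $L$ does not divide $t$, then (1) gives
$$
D_f(\mu_t,\nu_t)\le f(0)/K+f(1+1/K).
$$
Fix $K\ge\max(3,1/\delta)$ so that this is at most $\delta/2$. If $L$ divides $t$, all likelihood ratios are at most $|\mathsf Z|$, so $D_f(\mu_t,\nu_t)\le f(0)+g(|\mathsf Z|)$.

Put $C=\log^*(4(K+1)^{3n_A})$ and take $L=\log^*x-C$ for a large $x$. Lemma 2 gives $|\mathsf Z|<x$. The times divisible by $L$ thus contribute at most
$$
\frac{f(0)+g(x)}{\log^*x-C}
$$
to the running average. Since $\lambda_f=0$, we can choose $x$ to make this at most $\delta/2$.

For part 2, choose $c>0$ and a power of two $u_0\ge16$ such that $f(x)\ge c\,x\log^*x$ for $x>u_0$. Since $u_j\ge\operatorname{tow}(j)$, at most $\log^*x$ indices satisfy $u_j<x$, and none does if $x\le u_0$. Therefore
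$$
\sum_{j\ge0}e_t(u_j)\le\sum_z\mu_t(z)\,\#\Big\{j:u_j<\frac{\mu_t(z)}{\nu_t(z)}\Big\}\le\frac{D_f(\mu_t,\nu_t)}c. \tag{7}
$$
For $\beta>0$, convexity gives $(x-1)_+\le\beta+\beta f(x)/f(1+\beta)$. Hence
$$
e_t(1)\le\beta+\frac{\beta\,D_f(\mu_t,\nu_t)}{f(1+\beta)}. \tag{8}
$$
Both inequalities are trivial if $\nu_t(z)=0<\mu_t(z)$ for some $z$, because the divergence is then infinite.

Given $N$, choose $k$ with $u_k\ge N$. Suppose $\mathcal S(u_0,k)$ has an average-case $(\delta,\delta)$-AIS with at most $N$ states. When (3) is summed over jobs, each term $e_t(u_j)$ occurs at most once. Averaging and using (7) and (8), we obtain
$$
\frac{11}{16}\le m\Big(\frac\delta c+\beta+\frac{\beta\delta}{f(1+\beta)}+2\delta\Big).
$$
With $\beta=1/(4m)$, this bounds $\delta$ below by a positive constant that does not depend on $N$. ∎

### 4.2 Wasserstein distance and mean matching

Now let the latent states be distinct points of a normed space. We consider two losses. The first is the Wasserstein distance $W_1$. The second is *mean matching* in a Hilbert space, $D(\mu,\nu)=\|\int z\,d\mu-\int z\,d\nu\|$. This is the maximum mean discrepancy used in the experiments of Subramanian et al.

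Either loss can be made small by rescaling the states. We therefore measure a uniform $(\varepsilon,\delta)$-AIS by its *certified error*
$$
\frac{\varepsilon+\gamma\rho\,\delta}{1-\gamma},
$$
which bounds $\alpha_t$ in Proposition 1. For $W_1$, $\rho$ is the Lipschitz constant of $\hat V$. For mean matching, $\rho$ is the least norm of the slope of an affine function that agrees with $\hat V$. If there is no such function, the certified error is infinite.

Let $N_W(\alpha)$ and $N_{\rm mean}(\alpha)$ be the least numbers of states with which every system has a uniform AIS of certified error at most $\alpha$.

**Theorem 4.** *Fix $\gamma$. For all sufficiently small $\alpha$,*
$$
N_W(\alpha)=\exp\Theta(n_A/\alpha),\qquad N_{\rm mean}(\alpha)=\Theta(1/\alpha)^{2n_A},
$$
*where the constants depend only on $\gamma$.*

*Proof.* We also write $D$ for the corresponding loss between laws on the real line. Put $b=1/(1-\gamma)$.

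*Upper bound.* Let $\lambda_{h,a}$ be the law of $V(H_{t+1})\in[0,b]$ given $(h,a)$. Partition the histories of all lengths into cells such that any $h,h'$ in the same cell satisfy, for every $a$,
$$
|r(h,a)-r(h',a)|\le\eta,\qquad D(\lambda_{h,a},\lambda_{h',a})\le\eta.
$$
For mean matching, $(\lceil1/\eta\rceil\lceil b/\eta\rceil)^{n_A}$ cells suffice.

For $W_1$, put $M=\lceil2b/\eta\rceil$. Record a distribution function $F$ by the nondecreasing sequence $\lfloor MF(ib/M)\rfloor$, $0\le i<M$. There are at most $4^M$ records. Two distribution functions with the same record are within $2b/M\le\eta$ in $L^1$. Thus $(\lceil1/\eta\rceil4^M)^{n_A}$ cells suffice.

Within a cell, $V$ varies by at most $2\eta$. Take the cells as latent states, choose a history $h_z$ in each cell $z$, and put $v(z)=V(h_z)$. Let $\hat P(\cdot\mid z,a)$ be the law of the next cell given $(h_z,a)$, and set
$$
\hat r(z,a)=Q(h_z,a)-\gamma\sum_{z'}\hat P(z'\mid z,a)\,v(z').
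$$
Then $v$ solves the latent Bellman equation, so $\hat V=v$. Also $|\hat r(z,a)-r(h_z,a)|\le2\eta$, so $\varepsilon\le3\eta$.

Place $z$ at $(v(z),s_z)\in\mathbb R^2$, where the $s_z\in[0,\eta]$ are distinct. Then $\rho\le1$. The point representing a history $h$ is within $3\eta$ of $(V(h),0)$. By the triangle inequality, $\delta\le3\eta+\eta+3\eta$. The certified error is at most $10\eta b$, and we take $\eta=\alpha/(10b)$.

*Lower bound.* Let $Y_0$ reveal an index $i$. At time 1, action $a$ earns $r_i(a)$ and produces an observation $v\in[0,1]$ with law $\lambda_{i,a}$. Every later reward equals $(1-\gamma)v$, so $V(H_2)=v$.

Suppose an AIS has certified error at most $\alpha$. Then $\varepsilon\le\alpha$ and $\rho\delta\le\alpha/\gamma$. Proposition 1 gives $|\hat V(Z_2)-v|\le\alpha$. If two indices $i,i'$ have the same state $Z_1$, it follows that, for every $a$,
$$
|r_i(a)-r_{i'}(a)|\le2\alpha,\qquad D(\lambda_{i,a},\lambda_{i',a})\le2\alpha+2\rho\delta\le4\alpha/\gamma.
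$$

We choose the parameters independently for each action, from sets separated by more than these amounts. There are $\Omega(1/\alpha)$ separated rewards and $\Omega(\gamma/\alpha)$ separated point masses. This proves the bound for mean matching.

For $W_1$, associate with $s\in\{0,1\}^M$ the uniform law on $\{(2j+s_j)/(2M):0\le j<M\}$. The distance between two such laws is the Hamming distance divided by $2M^2$. By the Gilbert–Varshamov bound, there are $2^{\Omega(M)}$ laws at pairwise distance at least $1/(8M)$. Take $M=\lfloor\gamma/(33\alpha)\rfloor$. ∎

### 4.3 Lipschitz latent models

A common way to bound $\rho$ is to require that the latent model itself be Lipschitz (Gelada et al., 2019). If $\hat r$ is $L_r$-Lipschitz, $\hat P$ is $L_P$-Lipschitz in $W_1$, and $\gamma L_P<1$, then $\rho\le\Lambda:=L_r/(1-\gamma L_P)$. This route brings the tower back, even with continuous latent states.

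**Theorem 5.** *For every $k$, the system $\mathcal S(8,k)$ has the following property. Consider a uniform $(\varepsilon,\delta)$-AIS for $W_1$ whose latent model is Lipschitz as above and whose states, possibly infinitely many, lie in the unit ball of a $d$-dimensional normed space. If*
$$
\alpha:=\frac{\varepsilon+\gamma\Lambda\delta}{1-\gamma}\le\frac{\gamma^{k+42}}8,
$$
*then $(1+8\Lambda\gamma^{-k-42})^d\ge\operatorname{tow}(k)$.*

*Proof.* Here $m=42$. Run two copies of the system whose first jobs start at distinct elements of $\mathsf X_k$. At each step,
$$
W_1(\mu_t,\mu_t')\le2\delta+L_P\|Z_t-Z_t'\|.
$$
Couple the next observations so that this distance is attained. Summing the resulting recursion for $\mathbb E\|Z_t-Z_t'\|$ gives
$$
\sum_{t\ge1}\gamma^{t-1}\mathbb E|R_t-R_t'|\le2\alpha+\Lambda\|Z_1-Z_1'\|.
$$

Under any such coupling, distinct elements of $\mathsf X_{j+1}$ move to the same child with probability at most $2u_j^{-6}$. The first jobs therefore end in different strings with probability at least $1/2$. So the left side is at least $\gamma^{k+42}/2$.

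It follows that the $|\mathsf X_k|\ge\operatorname{tow}(k)$ initial states are pairwise at distance at least $s=\gamma^{k+42}/(4\Lambda)$. The unit ball contains at most $(1+2/s)^d$ such points. ∎

### 4.4 Discussion and related work

The upper bounds in Theorem 4 follow Hutter (2016) in grouping histories by their values, and are related to value equivalence (Grimm et al., 2020). The additional point is that the grouping can be made a uniform AIS, so that the one-step errors certify its quality. Such an encoder is tailored to one reward and one discount factor.

The differences between the losses come from what the state must predict. With mean matching, it can arrange to predict only the mean of the next value. With $W_1$, it must predict the law of that value. With total variation, everything it records must be predicted one step earlier, so it must occasionally take in information that it could not predict. Theorem 3 determines how heavily a loss can penalize these rare steps.

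## 5. Limits of the regularity lemma

### 5.1 Uniform errors and recursive updates

Subramanian et al. also give a second formulation of an AIS, in which $Z_{t+1}$ is a function of $(Z_t,Y_t,A_t)$. One simple system shows that Theorem 1 holds neither for this formulation nor with uniform errors. It also gives an explicit bound for the KL divergence.

The *queue system* has one action. Let $B_1,B_2,\dots$ be independent fair bits, and put $Y_t=(B_{2t+1},B_{2t+2})$ and $R_t=B_t$. For $w\le t$, the rewards $R_t,\dots,R_{t+w-1}$ are known at time $t$.

**Proposition 2.** *Let $\varepsilon<1/2$. For the queue system and any finite latent model:*

1. *A uniform $(\varepsilon,\delta)$-AIS in total variation has $\delta\ge1/2$.*
2. *No recursively updated encoder has average reward error at most $\varepsilon$.*
3. *An average-case $(\varepsilon,\delta)$-AIS in KL divergence has $\delta\ge2(1/2-\varepsilon)^2$.*

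*Proof.* For part 1, take $t=w$ with $2^w>|\mathsf Z|$. Two histories at time $t$ have the same latent state but differ in their next $w$ rewards. If $\delta<1/2$, their next-state laws are at distance less than $1$. The histories can thus be extended so that their latent states agree again. Repeating this, we reach one latent state that must predict both $0$ and $1$ within $\varepsilon$, which is impossible.

For parts 2 and 3, let $J$ be the mutual information between $R_{t:t+w-1}$ and $Z_{t:t+w-1}$, where $w\le t$. We may clip $\hat r$ to $[0,1]$. A prediction independent of $R_s$ then has mean error $1/2$. By the independence of the rewards and Pinsker's inequality,
$$
J\ge\sum_{s=t}^{t+w-1}I(R_s;Z_s)\ge2\sum_{s=t}^{t+w-1}\big(1/2-\mathbb E[\varepsilon_s]\big)_+^2.
$$

For a recursive encoder, $Z_{t:t+w-1}$ depends only on $Z_t$ and on variables independent of $H_t$. Hence $J\le\ln|\mathsf Z|$.

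For a general encoder, the chain rule gives
$$
J\le\ln|\mathsf Z|+\sum_{s=t}^{t+w-2}I(H_s;Z_{s+1}\mid Z_s)\le\ln|\mathsf Z|+\sum_{s=t}^{t+w-2}\mathbb E\,[\mathrm{KL}(\mu_s\|\nu_s)].
$$
In both cases, average over consecutive windows, apply Jensen's inequality, and let $w\to\infty$. ∎

### 5.2 State aggregation

For a fully observed MDP with state $S_t$, the encoder of Sec. 3.2 depends only on $S_t$ and $t\bmod L$. Approximate model reduction instead uses an aggregation $Z_t=\phi(S_t)$ (Dean et al., 1997; Abel et al., 2016). The next theorem shows that removing the clock can prevent almost all compression.

**Theorem 6.** *There is $\delta_0>0$ such that, for arbitrarily large $n$, some MDP with $n$ states, four actions, and deterministic transitions has the following property. Every average-case $(1/8,\delta_0)$-AIS in total variation of the form $Z_t=\phi(S_t)$ has at least $n/4$ states.*

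By Theorem 1, the same MDPs have an AIS of this accuracy whose size does not depend on $n$.

We use the following consequence of Selberg's (1965) theorem; see Lubotzky (1994, Ch. 4). Let $g_1$ and $g_2$ be the two $2\times2$ unipotent triangular matrices with off-diagonal entry $1$. There is $\kappa>0$ such that, for every odd prime $p$, every action of $\mathrm{SL}_2(\mathbb Z/p)$ on a finite set, and every real function $F$ on that set,
$$
\kappa\|F-\bar F\|_2^2\le\sum_{i=1}^2\|F\circ g_i-F\|_2^2. \tag{9}
$$
Here $\bar F$ is the orthogonal projection of $F$ onto the invariant functions.

*Proof.* The states are the $n=p+1$ points of the projective line over $\mathbb Z/p$, and the actions apply $g_1^{\pm1}$ or $g_2^{\pm1}$. Half of the states have reward $1$ and the others have reward $0$. The initial state is uniform, so under random actions every $S_t$ is uniform.

Let $\phi$ give an average-case $(\varepsilon,\delta)$-AIS with $N$ cells, and let $C(x)$ be the cell of $x$. On pairs of states, define the unit vector
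$$
F(x,y)=\frac{\mathbf 1\{C(x)=C(y)\}}{\sqrt{n\,|C(x)|}}.
$$

Fix an action $g$ with mean prediction error $\delta_g$. Let $w$ be the joint law of $(C,C')=(C(S),C(gS))$ for uniform $S$. Then $\mathbb E[\hat P(C'\mid C,g)]=1-\delta_g$. The inequality $\|x\|^2\ge2\langle x,y\rangle-1$ for probability vectors gives $\mathbb E[w(C'\mid C)]\ge1-2\delta_g$. In the same way, $\mathbb E[w(C\mid C')]\ge1-2\delta_{g^{-1}}$. Since $\sqrt{ab}\ge a+b-1$ on $[0,1]^2$,
$$
\langle F,F\circ g\rangle=\mathbb E\sqrt{w(C'\mid C)\,w(C\mid C')}\ge1-2\delta_g-2\delta_{g^{-1}}.
$$
The four errors $\delta_g$ sum to at most $4\delta$. Hence (9) gives $\|\bar F\|_2^2\ge1-16\delta/\kappa$.

The group acts 2-transitively, so the orbits on pairs are the diagonal and its complement. If the largest cell has size $s$, then
$$
\|\bar F\|_2^2=\frac{\big(\sum_C\sqrt{|C|}\big)^2}{n^2}+\frac{\big(\sum_C\sqrt{|C|}\,(|C|-1)\big)^2}{n^2(n-1)}\le\frac Nn+\frac sn.
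$$
That cell contains at least $s-n/2$ states of each reward, so $s/n\le1/2+\varepsilon$. Therefore $N/n\ge1/2-\varepsilon-16\delta/\kappa$. Take $\delta_0=\kappa/128$. ∎

### 5.3 Stochastic AIS

Subramanian et al. (Sec. 3.5) define a stochastic AIS by averaging over the encoder's randomness *before* measuring the errors. Drawing one of $\theta^1(h),\dots,\theta^L(h)$ uniformly gives such an AIS, with both errors at most $1/K+1/L$ at every history. Our existence theorem thus holds uniformly under that definition.

We did not adopt it because it does not imply the value bound stated for it. Consider one step with a hidden fair bit. Two actions guess the bit and earn $1$ if correct, and a third earns $3/4$. Let $Z$ be an independent fair bit, and let $\hat r$ treat $Z$ as the hidden bit. The averaged reward prediction is exact. Yet $\hat V=1$, the optimal value is $3/4$, and the greedy policy earns $1/2$. Definition 1 avoids this by conditioning on the encoder's randomness.

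## 6. Conclusion

Every input-output system with finitely many actions has a finite, time-homogeneous, self-predictive state, provided the total variation error is amortized over time. In the worst case, its size is a tower of height $(1+o(1))/\delta$. The statement fails for the KL divergence, for uniform errors, for recursive encoders, and for state aggregation. The Wasserstein distance and mean matching allow exponential and polynomial size, respectively, when the representation is adapted to the value function.

The choice of loss therefore determines whether a small AIS exists at all. Small loss in KL divergence, or in Wasserstein distance with a Lipschitz latent model of moderate dimension, requires structure in the environment. Identifying the weakest such structure remains open.
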